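# Recursive Quantile Estimation: Confidence Bounds from a Regret Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Keilbar and Wu (2023) proved an exponential tail bound for the averaged stochastic gradient descent (SGD) estimate of a quantile. Their proof rests on a convergence rate for the individual iterates, obtained from a recursion for the moment generating function. We give a short proof that needs no such rate. It combines the regret inequality of online gradient descent, evaluated at a shifted comparison point, with a crude bound on the size of the iterates. Under the same assumption it yields more: for learning rates of order $k^{-\beta}$, the error after $n$ steps is $O(\sqrt{s/n}+s^{2-\beta}/n)$ with probability at least $1-6e^{-s}$, for all $n$ and $s$.

**Keywords:** Quantiles, stochastic gradient descent, Polyak-Ruppert averaging, regret, tail bounds

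## 1. Introduction

When observations arrive in a stream too long to be stored, a quantile can still be estimated by the algorithm of Robbins and Monro (1951). The estimate moves up a little if the new observation lies above it, and down a little otherwise. Averaging the iterates (Ruppert, 1988; Polyak and Juditsky, 1992) recovers the asymptotic accuracy of the sample quantile. The finite sample analysis is delicate because the quantile loss is not strongly convex: the pull towards the target stays bounded however far the estimate has strayed.

Moment bounds for this procedure were obtained by Costa and Gadat (2021) and Gadat and Panloup (2023), and Cardot et al. (2017) derived confidence balls for the geometric median. The main result of Chen et al. (2023), their Theorem 3.2, is an exponential tail bound valid for every sample size. Most of their proof is spent on showing that each unaveraged iterate concentrates at a polynomial rate. Later work keeps this order of argument. Chen et al. (2025) reach sharper bounds for a smoothed recursion by refining the estimate for the iterates, and the general theorem of Khodadadian and Zubeldia (2025) takes such an estimate as a hypothesis.

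The purpose of this paper is to show that this step can be left out. All we use about the individual iterates is that they are bounded with high probability. One deterministic inequality then controls both error terms in the linearization of the average. The only probabilistic tools are Hoeffding's lemma and Ville's inequality.

The closest work in method is Bach (2014), who also bounds the linearization error by a quantity that the recursion for the squared distance controls. That analysis assumes a self-concordant objective and a constant learning rate, neither of which is available here. We also borrow from online learning. The regret inequality is due to Zinkevich (2003), and optimizing its comparison point in order to bound a sum of gradients appears in Rakhlin and Sridharan (2017). Curvature is used to absorb the change in the learning rate by Hazan et al. (2007), and to absorb a martingale variance by Kakade and Tewari (2009). Bounding a scalar recursion from its last change of sign is a classical device; compare Blum (1954). Our contribution is to combine these ideas so that no convergence analysis of the iterates is needed.

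Section 2 describes the algorithm and the theorem to be proved. Section 3 states our results and explains the argument. Section 4 concludes, and Section 5 contains the proofs.

Throughout, $c,C,c_1,\dots$ are positive constants that depend only on the parameters $\beta,c_\gamma,c_y,c_\tau,c_f,M$ introduced below. In particular, they do not depend on $i,\tau,n,p,s$ or $x$. The values of $c$ and $C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2. Overview of the Problem

Let $(X_{1,k},\dots,X_{p,k})^\top$, $k\ge1$, be i.i.d. random vectors whose $i$-th coordinate has distribution function $F_i$ and $\tau$-quantile $Q_i(\tau)$. From a non-random starting point with $|Y_{i,1}(\tau)|\le c_y$, define

$$
Y_{i,k+1}(\tau)=Y_{i,k}(\tau)+\gamma_k\big(\tau-\mathbf 1_{X_{i,k+1}\le Y_{i,k}(\tau)}\big),\qquad 
\bar Y_{i,n}(\tau)=\frac1n\sum_{k=1}^nY_{i,k}(\tau),
$$

where $\gamma_k=c_\gamma k^{-\beta}$ with $c_\gamma>0$ and $1/2<\beta<1$. We work under Assumption 3.1 of Chen et al. (2023), which reads as follows in our numbering.

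**Assumption 2.1** *Fix $0<\tau_0<\tau_1<1$. Each $F_i$ has a differentiable density $f_i$, and for all $1\le i\le p$ and $\tau\in[\tau_0,\tau_1]$,*

$$
f_i(Q_i(\tau))\ge c_\tau>0,\qquad \sup_x|f_i'(x)|\le c_f,\qquad |Q_i(\tau)|\le M .
$$

Their main theorem states that, for $\tau\in[\tau_0,\tau_1]$, $n\ge1$ and $x>0$,

$$
\mathbb P\big(|\bar Y_{i,n}(\tau)-Q_i(\tau)|>x\big)\lesssim 
n^{1+\beta}e^{-cn^{1-\beta^2}x}+n^{1+\beta}e^{-c'n^{\beta(1-\beta)}x^{1/2}}+e^{-c''nx^2},
\tag{1}
$$

and that

$$
\max_{1\le i\le p}|\bar Y_{i,n}(\tau)-Q_i(\tau)|=O_{\mathbb P}\big(\log^2(np)\,n^{-2\beta(1-\beta)}\big).
\tag{2}
$$

The estimates are thus uniformly consistent when $\log p=o(n^{\beta(1-\beta)})$.

We now fix $i$ and $\tau\in[\tau_0,\tau_1]$ and suppress them where possible. Write $f=f_i(Q)$ and

$$
D_k=Y_k-Q,\qquad g_k=\mathbf 1_{X_{k+1}\le Y_k}-\tau,\qquad h(u)=F(Q+u)-\tau,\qquad \xi_k=h(D_k)-g_k .
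$$

The recursion becomes

$$
D_{k+1}=D_k-\gamma_kg_k=D_k-\gamma_kh(D_k)+\gamma_k\xi_k .
\tag{3}
$$

The function $h$ is nondecreasing with $h(0)=0$, so $uh(u)=|u||h(u)|$. Let $\mathcal F_k=\sigma(X_{i,1},\dots,X_{i,k})$. Then $D_k$ is $\mathcal F_k$-measurable, while $\xi_k=F(Y_k)-\mathbf 1_{X_{k+1}\le Y_k}$ is $\mathcal F_{k+1}$-measurable, with $\mathbb E(\xi_k\mid\mathcal F_k)=0$ and $|\xi_k|\le1$.

## 3. Theoretical Results

We first state two elementary inequalities and then the confidence bound. The proofs are in Section 5.

### 3.1 Two Deterministic Inequalities

The argument revolves around the two sums

$$
A=\sum_{k=1}^nD_kh(D_k)\ge0,\qquad G=\sum_{k=1}^ng_k .
$$

The first lemma measures the linearization error of $h$ by $uh(u)$ on the whole real line.

**Lemma 3.1** *Under Assumption 2.1, with $K=2c_f/c_\tau$, we have for all $u\in\mathbb R$*

$$
|h(u)-fu|\le K\,uh(u)\qquad\text{and}\qquad fu^2\le(1+K|u|)\,uh(u).
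$$

Summing the first inequality over $u=D_1,\dots,D_n$ and using $h(D_k)=g_k+\xi_k$ gives

$$
nf\,|\bar Y_n-Q|\le\Big|\sum_{k=1}^n\xi_k\Big|+|G|+KA .
\tag{4}
$$

This is the usual linearization of Polyak and Juditsky (1992). The first sum is a martingale, so the task is to bound $G$ and $A$. The next lemma treats them together, since $\sum_{k\le n}D_kg_k$ differs from $A$ only by a martingale.

**Lemma 3.2** *Let $\delta_1=1/\gamma_1$ and $\delta_k=1/\gamma_k-1/\gamma_{k-1}$ for $k\ge2$. On every sample path,*

$$
\sum_{k=1}^nD_kg_k+\frac{\gamma_n}{4}G^2\le\sum_{k=1}^n\delta_kD_k^2+\frac12\sum_{k=1}^n\gamma_k .
\tag{5}
$$

The standard regret inequality compares the iterates with $Q$. We compare them with $Q-\gamma_nG/2$ instead, and this produces the term in $G^2$.

### 3.2 Confidence Bounds for the Averaged Estimate

**Theorem 3.3** *Under Assumption 2.1, for all $1\le i\le p$, $\tau\in[\tau_0,\tau_1]$, $n\ge1$ and $s>0$,*

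$$
\mathbb P\bigg(|\bar Y_{i,n}(\tau)-Q_i(\tau)|>C\Big(\sqrt{\frac sn}+\frac{s^{2-\beta}}n\Big)\bigg)\le6e^{-s}.
\tag{6}
$$

*Consequently, for all $x>0$,*

$$
\mathbb P\big(|\bar Y_{i,n}(\tau)-Q_i(\tau)|>x\big)\le6\exp\Big(-c\min\big\{nx^2,(nx)^{1/(2-\beta)}\big\}\Big).
\tag{7}
$$

Boundedness of the iterates suffices for the following reason. On a bounded set, $D_k^2$ is at most a multiple of $D_kh(D_k)$. Since $\delta_k\to0$, all but an initial stretch of $\sum_k\delta_kD_k^2$ is a small fraction of $A$ and can be moved to the left side of (5). At a fixed confidence level this leaves $A+\gamma_nG^2=O(n^{1-\beta})$. Both $A$ and $G$ are therefore $O(\sqrt n)$, which is what (4) requires.

**Corollary 3.4** *Under Assumption 2.1, the bounds (1) and (2) hold. Moreover,*

$$
\max_{1\le i\le p}|\bar Y_{i,n}(\tau)-Q_i(\tau)|=O_{\mathbb P}\bigg(\sqrt{\frac{\log(2p)}n}+\frac{\{\log(2p)\}^{2-\beta}}n\bigg),
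\tag{8}
$$

*so uniform consistency holds whenever $\log p=o(n^{1/(2-\beta)})$.*

Compared with (1), the bound (7) has no polynomial prefactor and gives the rate $n^{-1/2}$ for every $\beta\in(1/2,1)$. The exponent in the condition on $\log p$ rises from $\beta(1-\beta)<1/4$ to $1/(2-\beta)>2/3$. The proof does not pass through the bound for the unaveraged iterate (Theorem 3.1 of Chen et al., 2023) or any substitute for it. It therefore involves no products of contraction factors and no union bound over time.

**Remark 3.5** The power $1/(2-\beta)$ in (7) cannot be replaced by any larger $\theta$. Take standard Cauchy data and $Y_1=0$. For large $n$, the event that $X_2,\dots,X_n$ all exceed $\sum_{k\le n}\gamma_k$ has probability at least $e^{-Cn\log n}$. On this event every step is upward, so for fixed $\tau$ we have $\bar Y_n-Q>x_n$ with $x_n$ of order $n^{1-\beta}$. But $nx_n^2$ and $(nx_n)^\theta$ both grow faster than $n\log n$.

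## 4. Conclusion

The exponential tail bound for averaged recursive quantile estimation follows from a regret inequality once the iterates are known to be bounded. This route removes the main technical step of the earlier proof and gives sub-Gaussian tails at the parametric scale. We have not tried to match the constant in the sub-Gaussian term to the asymptotic variance.

## 5. Proofs for Results in Section 3

### 5.1 Proof of Lemma 3.1

Let $r=c_\tau/c_f=2/K$. Taylor's theorem gives $|h(u)-fu|\le c_fu^2/2\le fu^2/(2r)$. If $|u|\le r$, it follows that $|h(u)|\ge f|u|/2$, and then that $|h(u)-fu|\le uh(u)/r$.

If $|u|>r$, monotonicity gives $|h(u)|\ge fr/2$. Hence both $f|u|$ and $|h(u)|$ are at most $2uh(u)/r$. So is $|h(u)-fu|$, because $h(u)$ and $fu$ have the same sign.

This proves the first inequality. It implies $f|u|\le(1+K|u|)|h(u)|$, and multiplying by $|u|$ gives the second. ∎

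### 5.2 Proof of Lemma 3.2

For every real $L$, (3) gives

$$
2(D_k+L)g_k=\frac{(D_k+L)^2-(D_{k+1}+L)^2}{\gamma_k}+\gamma_kg_k^2 .
$$

Sum over $k\le n$ and drop the term $-(D_{n+1}+L)^2/\gamma_n$. Since $|g_k|\le1$, $\delta_k\ge0$ and $\sum_{k\le n}\delta_k=1/\gamma_n$,

$$
2\sum_{k=1}^nD_kg_k+2LG\le\sum_{k=1}^n\delta_k(D_k+L)^2+\sum_{k=1}^n\gamma_k
\le2\sum_{k=1}^n\delta_kD_k^2+\frac{2L^2}{\gamma_n}+\sum_{k=1}^n\gamma_k .
$$

This holds for all $L$ on each sample path, so we may take $L=\gamma_nG/2$. ∎

### 5.3 Proof of Theorem 3.3

We may assume $s\ge1$, since otherwise $6e^{-s}>1$. For $\mathcal F_k$-measurable weights $a_k$, Hoeffding's lemma (Hoeffding, 1963) gives $\mathbb E(e^{\pm a_k\xi_k}\mid\mathcal F_k)\le e^{a_k^2}$. Thus $\exp\{\sum_{k\le j}(\pm a_k\xi_k-a_k^2)\}$, $j\ge0$, are two nonnegative supermartingales started at $1$. By Ville's inequality (Ville, 1939), such a process ever exceeds $e^s$ with probability at most $e^{-s}$. Hence, with probability at least $1-2e^{-s}$,

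$$
\Big|\sum_{k\le j}a_k\xi_k\Big|\le s+\sum_{k\le j}a_k^2\qquad\text{for all }j .
\tag{9}
$$

We use (9) once in each of three steps and work on the intersection of the three events, which has probability at least $1-6e^{-s}$.

*Step 1: The iterates are bounded.* Take $a_k=(s/k)^\beta\mathbf 1_{k>s}$, so that $\sum_ka_k^2\le1+s/(2\beta-1)\lesssim s$. For $k>s$ we have $\gamma_k=c_\gamma s^{-\beta}a_k$. By (9), for all $j$,

$$
\Big|\sum_{k\le j}\gamma_k\xi_k\Big|\le\sum_{k\le s}\gamma_k+c_\gamma s^{-\beta}\Big(s+\sum_ka_k^2\Big)\lesssim s^{1-\beta}.
$$

Suppose $D_k>0$, and let $l$ be the smallest index for which $D_l,\dots,D_k$ are all positive. Either $l=1$ or $D_{l-1}\le0$, so $D_l\le c_y+M+c_\gamma$. Since $h(D_j)\ge0$ for $l\le j<k$, (3) yields

$$
D_k\le D_l+\sum_{j=l}^{k-1}\gamma_j\xi_j\lesssim s^{1-\beta}.
$$

The case $D_k<0$ is symmetric. Together with the second inequality of Lemma 3.1 and $f\ge c_\tau$, this shows

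$$
\sup_k|D_k|\lesssim s^{1-\beta}\qquad\text{and}\qquad\mu\sum_{k=1}^nD_k^2\le\frac A4,
\tag{10}
$$

where $\mu=c_1s^{\beta-1}$ for a sufficiently small constant $c_1$. Note that $\mu$ is not random.

*Step 2: Bounds for $A$ and $G$.* Taking $a_k=\mu D_k$ in (9) and using (10), we get

$$
\sum_{k=1}^nD_kg_k=A-\sum_{k=1}^nD_k\xi_k\ge A-\frac s\mu-\mu\sum_{k=1}^nD_k^2\ge\frac{3A}4-Cs^{2-\beta}.
$$

Next, $\delta_k\le k^{\beta-1}/c_\gamma$, because $(k-1)^\beta\ge(k-1)k^{\beta-1}$. So $\delta_k\le\mu$ for $k>m:=\lceil(c_1c_\gamma)^{-1/(1-\beta)}s\rceil$, while $\sum_{k\le m}\delta_k=1/\gamma_m\lesssim s^\beta$. By (10),

$$
\sum_{k=1}^n\delta_kD_k^2\le\mu\sum_{k=1}^nD_k^2+\frac{\sup_kD_k^2}{\gamma_m}\le\frac A4+Cs^{2-\beta}.
$$

Inserting both estimates into (5) gives

$$
\frac A2+\frac{\gamma_n}4G^2\lesssim s^{2-\beta}+n^{1-\beta}.
$$

Since $\beta>1/2$, we obtain $A\lesssim s^{2-\beta}+\sqrt n$. Since $n^\beta s^{1-\beta}\le n+s$, we also obtain $G^2\lesssim n^\beta s^{2-\beta}+n\lesssim ns+s^2$.

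*Step 3: Conclusion.* Taking $a_k=\sqrt{s/n}$ in (9) gives $|\sum_{k\le n}\xi_k|\le2\sqrt{ns}$. As $s\le s^{2-\beta}$, each of the three terms on the right side of (4) is $\lesssim\sqrt{ns}+s^{2-\beta}$. Dividing by $nf\ge nc_\tau$ proves (6). For (7), apply (6) with $s=\min\{n(x/(2C))^2,\,(nx/(2C))^{1/(2-\beta)}\}$. ∎

### 5.4 Proof of Corollary 3.4

Let $C$ be the constant in (6) and put $s=n^{1/4}(x/(2C))^{1/2}$. If $s\ge1$, the threshold in (6) is at most $2Cs^2/\sqrt n=x$. Therefore

$$
\mathbb P\big(|\bar Y_n-Q|>x\big)\le6\exp\big\{-(2C)^{-1/2}n^{1/4}x^{1/2}\big\},
$$

and this bound is trivial if $s<1$. Since $\beta(1-\beta)\le1/4$, the right side is at most six times the middle term of (1) with $c'=(2C)^{-1/2}$. This proves (1).

By a union bound with $s=\log p+t$, the errors of all $p$ coordinates are within the threshold in (6) with probability at least $1-6e^{-t}$. This gives (8). For $n\ge2$, the rate in (8) is $\lesssim\log^2(np)\,n^{-1/2}\le\log^2(np)\,n^{-2\beta(1-\beta)}$, which gives (2). ∎

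## References

Francis Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *Journal of Machine Learning Research*, 15:595–627, 2014.

Julius R. Blum. Approximation methods which converge with probability one. *The Annals of Mathematical Statistics*, 25(2):382–386, 1954.

Hervé Cardot, Peggy Cénac, and Antoine Godichon-Baggioni. Online estimation of the geometric median in Hilbert spaces: Nonasymptotic confidence balls. *The Annals of Statistics*, 45(2):591–614, 2017.

Likai Chen, Georg Keilbar, and Wei Biao Wu. Recursive quantile estimation: Non-asymptotic confidence bounds. *Journal of Machine Learning Research*, 24:1–25, 2023.

Likai Chen, Georg Keilbar, and Wei Biao Wu. Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299, 2025.

Manon Costa and Sébastien Gadat. Non asymptotic controls on a recursive superquantile approximation. *Electronic Journal of Statistics*, 15(2):4718–4769, 2021.

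Sébastien Gadat and Fabien Panloup. Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Processes and their Applications*, 156:312–348, 2023.

Elad Hazan, Amit Agarwal, and Satyen Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Sham M. Kakade and Ambuj Tewari. On the generalization ability of online strongly convex programming algorithms. In *Advances in Neural Information Processing Systems 21*, 2009.

Sajad Khodadadian and Martin Zubeldia. A general-purpose theorem for high-probability bounds of stochastic approximation with Polyak averaging. arXiv:2505.21796, 2025.

Boris T. Polyak and Anatoli B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

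Alexander Rakhlin and Karthik Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *Conference on Learning Theory*, 2017. arXiv:1510.03925.

Herbert Robbins and Sutton Monro. A stochastic approximation method. *The Annals of Mathematical Statistics*, 22:400–407, 1951.

David Ruppert. Efficient estimations from a slowly convergent Robbins-Monro process. Technical report, Cornell University, 1988.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–936, 2003.
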